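\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{thm-restate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\tv}{\mathrm{d_{TV}}}
\newcommand{\kl}{\mathrm{d_{KL}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\title{A short proof for learning Gaussians with imperfect advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a learner of a $d$-dimensional Gaussian $N(\mu,\Sigma)$ receives an untrusted guess $\wt\Sigma$ of the covariance, with unknown entrywise error $\Delta=\|\wt\Sigma^{-1/2}\Sigma\wt\Sigma^{-1/2}-I\|_1$.
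The main theorem of Bhattacharyya, Choo, George John and Gouleakis bounds, in terms of $\Delta$, the number of samples needed to reach total variation distance $\eps$ in polynomial time.
In particular, for $\eta\in[0,1]$ it gives $\wt O(d^{2-\eta}/\eps^2)$ samples when $\Delta\le\eps d^{1-\eta}$.

We give a short, self-contained proof, with the stronger bound $\wt O\big((d+\min\{d^2,\,d\Delta+\Delta^2/\eps^2\})/\eps^2\big)$.
The algorithm soft-thresholds the empirical covariance towards the advice, treats the few rows that remain far from it by linear regression, and doubles the sample size until the result passes a test.
It does not estimate $\Delta$, and it needs no partitioning scheme or semidefinite program.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In distribution learning, one observes independent samples and must output a distribution close to their source.
For Gaussians on $\R^d$, the worst case is well understood.
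Reaching total variation distance $\tv\le\eps$ takes about $d/\eps^2$ samples if the covariance is the identity, and about $d^2/\eps^2$ samples in general; see \cite{ABH20}.

Bhattacharyya, Choo, George John and Gouleakis \cite{BCGG25a} brought this problem into the area of algorithms with predictions.
There, an algorithm should profit from a good hint and remain correct when given a bad one.

\begin{quote}
\textbf{\textsc{Gaussian Learning with Advice}} \cite{BCGG25a}:
The learner holds a guess of the mean or covariance of an unknown Gaussian, and is told nothing about its accuracy.
It must learn the Gaussian to distance $\eps$ with probability $1-\delta$, drawing fewer samples when the guess is better.
\end{quote}

Their algorithms first estimate the $\ell_1$ error of the advice, by running tolerant testers on many blocks of coordinates at many scales.
They then solve a LASSO or a semidefinite program over an $\ell_1$ ball of that radius.
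Their later work on product distributions \cite{BCGG25b} has the same design, and we know of no other proof of the Gaussian results.
We show that both stages can be dropped.

\subsection{Our main results}

Throughout, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm and $\wt O$ hides factors polylogarithmic in $d$ and $1/\delta$.
The algorithms are not given $\Delta$.
As in \cite{BCGG25a}, they decide from the data how many samples to draw, and the bound on this number is part of the success event.

\begin{restatable}{theorem}{meanthm}
\label{thm:mean}
There is an algorithm that takes $\eps,\delta\in(0,1)$, advice $\wt\mu\in\R^d$ and sample access to $N(\mu,I)$, and does the following with probability at least $1-\delta$.
It draws
\[
n\in\wt O\left(\frac1{\eps^2}\left(\sqrt d+\min\left\{d,\ \frac{\Delta^2}{\eps^2}\right\}\right)\right)
\text{ samples, where }\Delta=\|\mu-\wt\mu\|_1,
\]
runs in time $\poly(n,d)$, and outputs $\wh\mu$ with $\tv(N(\mu,I),N(\wh\mu,I))\le\eps$.
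\end{restatable}

\begin{restatable}{theorem}{covthm}
\label{thm:cov}
There is an algorithm that takes $\eps,\delta\in(0,1)$, positive definite advice $\wt\Sigma\in\R^{d\times d}$ and sample access to an arbitrary $N(\mu,\Sigma)$, and does the following with probability at least $1-\delta$.
It draws
\[
n\in\wt O\left(\frac1{\eps^2}\left(d+\min\left\{d^2,\ d\Delta+\frac{\Delta^2}{\eps^2}\right\}\right)\right)
\text{ samples, where }\Delta=\|\wt\Sigma^{-1/2}\Sigma\wt\Sigma^{-1/2}-I\|_1,
\]
runs in time $\poly(n,d)$, and outputs $\wh\mu,\wh\Sigma$ with $\tv(N(\mu,\Sigma),N(\wh\mu,\wh\Sigma))\le\eps$.
\end{restatable}

Theorems 1 and 2 of \cite{BCGG25a} state these guarantees, for their algorithms, with the respective bounds
\[
\wt O\left(\frac{d^{1-\eta}+\min\{d,\ d^{4\eta}\Delta^2/\eps^2\}}{\eps^2}\right),\ \eta\in[0,\tfrac14],
\qquad
\wt O\left(\frac{d^{2-\eta}+\min\{d^2,\ d^{\eta}\Delta^2/\eps^2\}}{\eps^2}\right),\ \eta\in[0,1].
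\]
Our bounds imply these for all $\eta$ at once.
For the first, use $\sqrt d\le d^{1-\eta}$.
For the second, use $d\le d^{2-\eta}$ and the AM--GM inequality $2d\Delta\le d^{2-\eta}+d^\eta\Delta^2$.

Apart from textbook inequalities, the proofs use only the standard bound on the singular values of a Gaussian matrix.
They use no lemma of \cite{BCGG25a}.

\subsection{Technical overview}

The starting point is to test the \emph{estimate} and not the advice.
The error of an estimate is a Euclidean norm, which is cheap to test.
So if we have an estimator that benefits from small $\Delta$ without knowing it, we can double its sample size until the test accepts.
Carpentier, Eisert, Gross and Nickl \cite{CEGN15} used this stopping rule for low-rank matrix recovery.
Our test statistic, the inner product of two independent averages, is that of Diakonikolas, Kane and Pensia \cite{DKP23}.
One variance computation covers both theorems.

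\subsubsection{Approach for the mean}

Here a classical estimator suffices: the soft thresholding of Donoho and Johnstone \cite{DJ94,Don95}.
In each coordinate, it picks the point of a confidence interval that is closest to the advice.

\subsubsection{Approach for the covariance}

Normalize so that $\wt\Sigma=I$, and soft-threshold the empirical covariance to get a matrix $T$.
This step is also well known \cite{BL08}.
Entry-dependent thresholds appear in \cite{CL11}, and Rigollet and Tsybakov \cite{RT12} bound $\|T-\Sigma\|_F$ over $\ell_1$ balls of matrices with unit diagonal.

Two obstacles remain.
Large variances make entries noisy, and small eigenvalues prevent $\|T-\Sigma\|_F$ from controlling total variation.
The analysis in \cite{BCGG25a} preconditions so that $\Sigma\succeq I$.
However, a linear change of variables can give both $\wt\Sigma=I$ and $\Sigma\succeq I$ only if $\Sigma\succeq\wt\Sigma$ to begin with, so we cannot take that route.

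One observation removes both obstacles.
At most $2\Delta$ rows of $T-I$ have $\ell_1$ norm above $1/2$, and on the other coordinates $T$ has spectrum in $[1/2,3/2]$.
We use $T$ on those good coordinates and regress each bad coordinate on its predecessors, which amounts to reading off a row of an inverse Cholesky factor (see \cite{Pou99}).
This split is the only step of the argument that we have not seen elsewhere.

\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} collects the common tools.
Sections~\ref{sec:mean} and~\ref{sec:cov} prove Theorems~\ref{thm:mean} and~\ref{thm:cov}.
Section~\ref{sec:lower}, which those proofs do not use, shows that the cost $d\Delta/\eps^2$ of the bad coordinates is unavoidable.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $A_G$ for the principal submatrix of $A$ on an index set $G$.
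Recall that $\|ABA^\top\|_F\le\|A\|_2^2\|B\|_F$.
The spectral norm of a symmetric matrix is at least the $\ell_2$ norm of each row, and at most the largest $\ell_1$ norm of a row (Gershgorin).
Running times count operations on real numbers.
We assume $\eps\le1/2$ and allow failure probability $3\delta$, since this affects only constants.

\subsection{Properties of Gaussians}

\begin{fact}
\label{fact:tv}
If $E$ is symmetric and $\|E\|_F\le1/2$, then $\tv(N(v,I+E),N(0,I))\le\frac12\sqrt{\|v\|_2^2+\|E\|_F^2}$.
\end{fact}
\begin{proof}
The KL divergence is $\frac12\|v\|_2^2+\frac12\sum_i(\lambda_i-\ln(1+\lambda_i))$, where the $\lambda_i$ are the eigenvalues of $E$.
Use $\lambda-\ln(1+\lambda)\le\lambda^2$ for $\lambda\ge-1/2$, and Pinsker's inequality $\tv\le\sqrt{\kl/2}$.
\end{proof}

\begin{fact}
\label{fact:conc}
Let $\kappa>0$. Each of the following holds with probability at least $1-2e^{-\kappa}$.
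\begin{enumerate}
\item[(a)] A variable $g\sim N(0,\sigma^2)$ satisfies $g^2\le2\kappa\sigma^2$.
\item[(b)] Let $S=\frac1n\sum_i x_ix_i^\top$ for independent $x_1,\dots,x_n\sim N(0,\Sigma)$ in $\R^q$. If $\gamma=6\sqrt{(q+\kappa)/n}\le1$, then
\[
|u^\top(S-\Sigma)v|\le\gamma\sqrt{u^\top\Sigma u\cdot v^\top\Sigma v}\qquad\text{for all }u,v\in\R^q.
\]
\end{enumerate}
\end{fact}
\begin{proof}
Part (a) is the Gaussian tail bound.
By \cite[Corollary 5.35]{Ver10}, with probability at least $1-2e^{-\kappa}$ all singular values of an $n\times q$ standard Gaussian matrix are within $\sqrt q+\sqrt{2\kappa}\le\gamma\sqrt n/3$ of $\sqrt n$.
For $\Sigma=I$ this gives $\|S-I\|_2\le\gamma$.
Multiplying the samples by $\Sigma^{1/2}$ gives (b).
\end{proof}

\subsection{Soft thresholding}

\begin{lemma}
\label{lem:soft}
Let $a,\theta\in\R^p$.
For each $i$, take a closed interval of length at most $w$ that contains $\theta_i$, and let $\wh\theta_i$ be its point closest to $a_i$.
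Then $\|\wh\theta-\theta\|_2^2\le\min\{w\|\theta-a\|_1,\ w^2p\}$.
\end{lemma}
\begin{proof}
The point $\wh\theta_i$ lies between $a_i$ and $\theta_i$, so $|\wh\theta_i-\theta_i|\le\min\{|\theta_i-a_i|,\,w\}$. Square and sum.
\end{proof}

\subsection{Tolerant testing and doubling}

\begin{lemma}
\label{lem:test}
Let $z$ be a random vector in $\R^p$ such that
\begin{equation}
\label{eq:cov}
\|\Cov z\|_2\le2(1+r)^2,\qquad\text{where }r=\|\E z\|_2 .
\end{equation}
There is a test on $O(\sqrt p\,\eps^{-2}\log(2/\delta))$ independent copies of $z$ that, with probability at least $1-\delta$, accepts if $r\le\eps/2$ and rejects if $r\ge\eps$.
\end{lemma}
\begin{proof}
Let $u$ and $v$ be independent averages of $m=\lceil1600\sqrt p/\eps^2\rceil$ copies each, and accept if $\langle u,v\rangle\le\eps^2/2$.
Put $\rho=\max\{r,\eps\}$.
Since $1+r\le2\rho/\eps$, the common covariance $\Gamma$ of $u$ and $v$ has $\|\Gamma\|_2\le\rho^2/(200\sqrt p)$.
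By independence, $\E\langle u,v\rangle=r^2$ and
\[
\Var\langle u,v\rangle=\Tr(\Gamma^2)+2(\E z)^\top\Gamma(\E z)\le p\|\Gamma\|_2^2+2r^2\|\Gamma\|_2\le\rho^4/64 .
\]
By Chebyshev's inequality, $|\langle u,v\rangle-r^2|\le\rho^2/4$ with probability at least $3/4$.
In that case $\langle u,v\rangle\le\eps^2/2$ if $r\le\eps/2$, and $\langle u,v\rangle\ge3\eps^2/4$ if $r\ge\eps$.
Take the majority of $O(\log(2/\delta))$ repetitions.
\end{proof}

In both of our settings, a candidate answer $h$ has a \emph{residual} $z_h\in\R^p$.
This is a random vector that is computed from $h$ and one fresh sample and satisfies \eqref{eq:cov}.
We call $\|\E z_h\|_2$ the \emph{error} of $h$.

\begin{algorithm}[htb]
\caption{The \textsc{Doubling} algorithm, for a given estimator.}
\label{alg:double}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Run the estimator on $2^t\lceil\sqrt p/\eps^2\rceil$ fresh samples to get a candidate $h$
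\State Run the test of Lemma~\ref{lem:test} on $z_h$ with failure probability $\delta/2^t$, and \Return $h$ if it accepts
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:double}
Suppose that, given any $n\ge n_*$ samples, the estimator has error at most $\eps/2$ with probability at least $1-\delta$.
Here $n_*$ may be unknown, and $n_*\eps^2\le\poly(d/\delta)$.
Then with probability at least $1-2\delta$, \textsc{Doubling} returns a candidate of error at most $\eps$ after $\wt O(n_*+\sqrt p/\eps^2)$ samples.
\end{lemma}
\begin{proof}
Let $t_*\in O(\log(2d/\delta))$ be the first round in which the estimator would get at least $n_*$ samples.
With probability at least $1-2\delta$, no test errs and round $t_*$, if reached, produces error at most $\eps/2$.
The algorithm then stops by round $t_*$, and its output has error at most $\eps$.
The estimator uses $O(n_*+\sqrt p/\eps^2)$ samples in total, by a geometric sum.
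Each of the at most $t_*$ tests uses $\wt O(\sqrt p/\eps^2)$.
\end{proof}

\section{Identity covariance setting}
\label{sec:mean}

\meanthm*
\begin{proof}
Given $n$ samples with average $\bar x$, put $\tau=\sqrt{2\ln(2d/\delta)/n}$ and let $\wh\mu_i$ be the point of $[\bar x_i-\tau,\bar x_i+\tau]$ closest to $\wt\mu_i$.
By Fact~\ref{fact:conc}(a), with probability at least $1-\delta$ every $\mu_i$ lies in its interval.
Lemma~\ref{lem:soft} then gives $\|\wh\mu-\mu\|_2^2\le\min\{2\tau\Delta,\,4\tau^2d\}$, which is at most $\eps^2/4$ once
\[
n\ge n_*=\frac{128\ln(2d/\delta)}{\eps^2}\min\left\{d,\frac{\Delta^2}{\eps^2}\right\}.
\]
For a fresh sample $x$, the residual $x-\wh\mu\in\R^d$ has mean $\mu-\wh\mu$ and covariance $I$.
So Lemma~\ref{lem:double} yields $\|\wh\mu-\mu\|_2\le\eps$ within the stated sample and time bounds.
Fact~\ref{fact:tv} with $E=0$ completes the proof.
\end{proof}

\section{General covariance setting}
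\label{sec:cov}

\subsection{The estimator}

For now, suppose that $\mu=0$, $\wt\Sigma=I$ and $\Sigma$ is invertible, so that $\Delta=\|\Sigma-I\|_1$.
Our candidates are invertible matrices $W$ that aim to make $W\Sigma W^\top$ close to $I$.

\begin{algorithm}[htb]
\caption{The \textsc{Whiten} estimator.}
\label{alg:whiten}
\begin{algorithmic}[1]
\Statex \textbf{Input}: $n\ge d$ samples $x_1,\dots,x_n$ from $N(0,\Sigma)$
\State Set $S=\frac1n\sum_i x_ix_i^\top$, $\kappa=\ln(4d^2/\delta)$ and $\tau=24\sqrt{\kappa/n}$
\State For all $i,j$, let $T_{ij}$ be the point closest to $I_{ij}$ in the interval with endpoints $S_{ij}\pm\tau\sqrt{S_{ii}S_{jj}}$
\State Let $G=\{i:\sum_j|T_{ij}-I_{ij}|\le1/2\}$, and list the coordinates in $G$ first
\State Compute the Cholesky factorizations $S=LL^\top$ and $T_G=KK^\top$, with $L$ and $K$ lower triangular
\State \Return the matrix $W$ obtained from $L^{-1}$ by replacing its $G\times G$ block with $K^{-1}$
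\end{algorithmic}
\end{algorithm}

Both factorizations exist.
Indeed, $S$ is positive definite almost surely, and $\|T_G-I\|_2\le1/2$ by the choice of $G$.
The latter also gives $\|K^{-1}\|_2^2=\|T_G^{-1}\|_2\le2$.

\begin{lemma}
\label{lem:whiten}
There is an absolute constant $C$ such that, if
\[
n\ge n_*=\frac{C\kappa}{\eps^2}\left(d+\min\left\{d^2,\ d\Delta+\frac{\Delta^2}{\eps^2}\right\}\right),
\]
then $\|W\Sigma W^\top-I\|_F\le\eps/2$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Take $C=(24/c)^2$ with $c=10^{-3}$, so that
\begin{equation}
\label{eq:tau}
\tau^2\left(d+\min\{d^2,\ d\Delta+\Delta^2/\eps^2\}\right)\le c^2\eps^2 .
\end{equation}
In particular $\tau\sqrt d\le1/2$.
Apply Fact~\ref{fact:conc}(b) to the whole vector, where $\gamma\le\tau\sqrt d$, and to every marginal on one or two coordinates, where $\gamma\le\tau/2$.
These are at most $2d^2$ events, so all of them hold with probability at least $1-\delta$.
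Assume that they do.
The marginals give $\Sigma_{ii}\le2S_{ii}$ and
\[
|S_{ij}-\Sigma_{ij}|\le\tfrac\tau2\sqrt{\Sigma_{ii}\Sigma_{jj}}\le\tau\sqrt{S_{ii}S_{jj}},
\]
so every $\Sigma_{ij}$ lies in its interval.
Put $E=W\Sigma W^\top-I$ and $r=\|E\|_F$.
We bound $E$ in two parts.

\emph{Inside $G\times G$.}
For $i\in G$ we have $(1-\tau)S_{ii}\le T_{ii}\le3/2$, and hence $S_{ii}\le3$.
So the intervals in this block have length at most $6\tau$.
The rows of $W$ indexed by $G$ are $[\,K^{-1}\ \ 0\,]$, which gives $E_G=K^{-1}(\Sigma_G-T_G)K^{-\top}$.
By Lemma~\ref{lem:soft},
\[
\|E_G\|_F^2\le4\|\Sigma_G-T_G\|_F^2\le\alpha^2:=4\min\{6\tau\Delta,\ 36\tau^2d^2\}.
\]

\emph{Outside $G\times G$.}
Since $|T_{ij}-I_{ij}|\le|\Sigma_{ij}-I_{ij}|$ for all $i,j$, at most $\min\{2\Delta,d\}$ coordinates lie outside $G$.
By construction $WL=\diag(K^{-1}L_G,\,I)$, so $WSW^\top$ agrees with $I$ outside $G\times G$.
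Therefore $E$ agrees there with $W(\Sigma-S)W^\top$.
By the event for the whole vector,
\[
\|W(\Sigma-S)W^\top\|_2\le\tau\sqrt d\,\|W\Sigma W^\top\|_2\le\tau\sqrt d\,(1+r),
\]
and this bounds the $\ell_2$ norm of each row and column of that matrix.
Summing over the rows and the columns not in $G$, we get
\[
\sum_{(i,j)\notin G\times G}E_{ij}^2\le\beta^2(1+r)^2,\qquad\beta^2:=2\tau^2d\min\{2\Delta,\ d\}.
\]

Together, the two parts give $r\le\alpha+\beta(1+r)$.
By \eqref{eq:tau}, either $\tau d\le c\eps$, or both $\tau\Delta\le c\eps^2$ and $\tau^2d\Delta\le c^2\eps^2$.
In either case $\alpha,\beta\le\eps/6$.
Hence $r\le(\alpha+\beta)/(1-\beta)\le\eps/2$.
\end{proof}

\subsection{From the estimator to the theorem}

\covthm*
\begin{proof}
\emph{Normalization.}
Multiplying the samples by $\wt\Sigma^{-1/2}$, and undoing this on the output, reduces to $\wt\Sigma=I$.
We may also assume that $\Sigma$ is invertible.
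Indeed, the affine hull of $d+1$ samples is almost surely the support of the Gaussian.
Gaussian elimination finds a set $J$ of coordinates that parametrizes this hull bijectively, and it suffices to learn the marginal on $J$.
Its covariance $\Sigma_J$ is invertible and has $\|\Sigma_J-I\|_1\le\Delta$.
Finally, two samples $x',x''$ give one sample $x=(x'-x'')/\sqrt2$ of $N(0,\Sigma)$.

\emph{The covariance.}
For a candidate $W$, put $M=W\Sigma W^\top$ and $y=Wx\sim N(0,M)$.
Take as residual $yy^\top-I$, viewed as a vector of dimension $p=d^2$.
Its mean is $M-I$, of norm $r=\|M-I\|_F$.
For every symmetric $A$,
\[
\Var(y^\top Ay)=2\|M^{1/2}AM^{1/2}\|_F^2\le2\|M\|_2^2\|A\|_F^2\le2(1+r)^2\|A\|_F^2 ,
\]
where the equality follows by diagonalizing $M^{1/2}AM^{1/2}$.
The residual is a symmetric matrix, so this proves \eqref{eq:cov}.
By Lemmas~\ref{lem:double} and~\ref{lem:whiten}, with probability at least $1-2\delta$, \textsc{Doubling} applied to \textsc{Whiten} uses $\wt O(n_*)$ samples and returns $W$ with $\|M-I\|_F\le\eps$.
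Each round takes polynomial time.
Output $\wh\Sigma=(W^\top W)^{-1}$.

\emph{The mean.}
Output the average $\wh\mu$ of $m=\lceil3d\ln(2d/\delta)/\eps^2\rceil$ fresh samples of $N(\mu,\Sigma)$.
The vector $v=W(\mu-\wh\mu)$ has law $N(0,M/m)$, and $M_{ii}\le3/2$ for all $i$.
By Fact~\ref{fact:conc}(a) applied to each coordinate, $\|v\|_2\le\eps$ with probability at least $1-\delta$.
The bijection $x\mapsto W(x-\wh\mu)$ sends $N(\mu,\Sigma)$ to $N(v,M)$ and $N(\wh\mu,\wh\Sigma)$ to $N(0,I)$.
By Fact~\ref{fact:tv}, their distance is at most $\eps$.
\end{proof}

\section{Lower bound}
\label{sec:lower}

The term $d/\eps^2$ in Theorem~\ref{thm:cov} is needed to learn the mean.
Theorem 4 of \cite{BCGG25a} gives a lower bound of $\min\{d^2,\Delta^2/\eps^2\}/\eps^2$, up to a factor $O(\log(1/\eps))$.
The usual packing argument shows that small eigenvalues force the remaining term, even when $\Delta$ is known.

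\begin{lemma}
Let $\eps$ be sufficiently small, $d$ sufficiently large, and $2\le\Delta\le d$.
Suppose an algorithm uses $n$ samples and, with probability at least $2/3$, learns $N(0,\Sigma)$ to distance $\eps$ for every positive definite $\Sigma$ with $\|\Sigma-I\|_1\le\Delta$.
Then $n\in\Omega(d\Delta/\eps^2)$.
\end{lemma}
\begin{proof}
Put $k=\lfloor\Delta/2\rfloor$ and $m=k(d-k)\ge d\Delta/8$.
For $B\in\R^{k\times(d-k)}$ and $\sigma>0$, let $P_B$ be the law of $(g,\sigma(Bg+g'))$, where $g\in\R^{d-k}$ and $g'\in\R^k$ are independent standard Gaussians.
Write $D=B-B'$.
Conditioning on $g$ shows that, for every $\sigma$ and some absolute constant $c_1>0$,
\[
\kl(P_B,P_{B'})=\tfrac12\|D\|_F^2,\qquad
\tv(P_B,P_{B'})=\E\,\tv(N(Dg,I),N(0,I))\ge c_1\min\{1,\|D\|_F\}.
\]
The last step uses $\tv(N(v,I),N(0,I))\in\Omega(\min\{1,\|v\|_2\})$ and $\Pr[\|Dg\|_2^2\ge\|D\|_F^2/2]\ge1/12$.
The latter is the Paley--Zygmund inequality with $\E\|Dg\|_2^4\le3\|D\|_F^4$.

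The Gilbert--Varshamov bound gives $2^{\Omega(m)}$ sign matrices, any two of which differ in at least $m/4$ entries.
Scale them by $3\eps/(c_1\sqrt m)$.
The resulting laws $P_B$ have pairwise distance at least $3\eps$ and pairwise KL divergence $O(\eps^2)$.
As $\sigma\to0$, their covariances tend to $\diag(I_{d-k},0)$, whose $\ell_1$ distance from $I$ is $k<\Delta$.
So for small $\sigma$ the algorithm learns each of them, and thereby identifies $B$ with probability at least $2/3$.
Fano's inequality gives $n\eps^2\in\Omega(m)$.
\end{proof}

\end{document}
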